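# Communication-optimal algorithms for analytic problems at high precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several processors each own some arguments of a real-analytic map, share a broadcast channel, and must compute prescribed outputs to $b$ bits. For every such problem we determine how many bits they must send, to leading order as $b\to\infty$, on every cube of inputs that avoids a fixed set of measure zero. The answer is $(W+o(1))b$. Here $W$ is a rational number, the least total weight of a system of vector fields whose weights obey a rule on Lie brackets. The lower bound holds for all algorithms, including randomized ones with unlimited local computation, and a deterministic algorithm attains it.

In this model TSQR sends the optimal number of words for the $R$ factor, but not for least squares. A two-processor update with a $3\times2$ orthogonal factor costs exactly $4\frac12$ words, which shows that rank conditions on Jacobians and mixed Hessians do not determine the cost.

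## 1. Introduction

An algorithm can be called communication-optimal only with respect to some class of competitors. Most lower bounds in numerical linear algebra fix the arithmetic operations, or their pattern of dependencies, and compare ways to schedule them [5, 13]. Demmel, Grigori, Hoemmen and Langou [13, §4] also pose the question without this restriction: if the arguments of a function are divided between two processors, how much must be sent for one of them to evaluate it? Like Abelson [1], they let messages be smooth functions of real data and derive necessary conditions by calculus. These suffice for their Tall Skinny QR algorithm (TSQR). They caution that finite precision may behave differently, and they leave general communication patterns aside.

We answer the finite-precision form of this question for all analytic maps, to leading order in the precision. The answer also covers any number of processors on a broadcast channel, each with its own outputs.

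**Model.** The input $x=(x^1,\dots,x^P)$ lies in a connected open set $\Omega\subset\mathbb R^N$. Processor $v$ owns $x^v\in\mathbb R^{n_v}$ and must compute $f^v(x)$, a possibly empty vector of real-analytic functions on $\Omega$.

The processors broadcast bits and may share random numbers. The earlier bits and the random numbers determine who speaks next and when to stop. Each bit and each output may be any Borel function of these and of the processor's own data. The algorithm *succeeds* if every output has error at most $\varepsilon=2^{-b}$. A *word* is $b$ bits. For $P=2$ this is ordinary two-way communication.

**The weight of a problem.** A *split frame* on a nonempty open subset of $\Omega$ is a list of smooth vector fields $Z_1,\dots,Z_N$ that form a basis at each point, such that each $Z_i$ moves the variables of only one processor, its *owner*. The coefficients of $Z_i$ may depend on all of $x$. Write $[Z_i,Z_j]=\sum_l c_{ij}^lZ_l$. Weights $w_1,\dots,w_N\in[0,1]$ are *admissible* if

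* **(A1)** $w_l\le w_i+w_j$ whenever $c_{ij}^l$ is not identically zero;
* **(A2)** $w_i=1$ whenever $Z_if^v$ is not identically zero for some $v$ other than the owner of $Z_i$.

Let $W(f)$ be the infimum of $\sum_i w_i$ over all split frames and admissible weights.

**Theorem 1.** *For every analytic problem in this model, $W=W(f)$ is attained and rational, and the following hold.*

1. *Fix any closed cube in $\Omega$ and any $\delta>0$. On a uniformly random input from the cube, the success probability of algorithms that send at most $(W-\delta)b$ bits tends to $0$ as $b\to\infty$.*
2. *There is an analytic function $\Delta\not\equiv0$ on $\Omega$ with this property. For every compact set on which $\Delta\ne0$ and every $\delta>0$, a deterministic algorithm succeeds on all inputs in the set and sends at most $(W+\delta)b+O(1)$ bits. Its number of messages is bounded independently of $b$.*

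The weight $w_i$ is the fraction of a word that must be sent about motion in the direction $Z_i$. For example, suppose processor 1 owns $a$ and wants $ay+c$, where processor 2 owns $y$ and $c$. Take the frame $\partial_a$, $\partial_y-a\partial_c$, $\partial_c$. Rule (A2) gives $\partial_c$ weight 1. The first two fields have bracket $-\partial_c$, so their weights add up to at least 1. This frame costs two words.

Table 1 gives some values of $W$, derived in Section 5.

| Problem | Words sent by the direct method | $W$ |
|---|---|---|
| $R$ factor of $A$, on processor 1 | $(P-1)n(n+1)/2$ | $(P-1)n(n+1)/2$ |
| Each processor's own rows of $Q$ | $Pn(n+1)/2$ | $Pn(n+1)/2$ |
| Least squares solution, on processor 1 | $(P-1)n(n+3)/2$ | $\mathbf{Pn}$ |
| $Q^Ta+c$ with $Q$ of size $3\times2$, $P=2$ | $5$ | $\mathbf{9/2}$ |

*Table 1. In the first three rows, $A$ has $n$ columns, each of $P\ge2$ processors owns a block row of rank $n$, and the direct method sends local triangular factors as TSQR does. In the last row, processor 1 owns $a$ and wants the result, and processor 2 owns $c$ and the matrix $Q$, whose columns are orthonormal.*

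Our contributions are as follows.

* We give one algorithm that turns any admissible weights into a communication scheme of essentially that cost.
* We prove that no algorithm does better. An arbitrary algorithm has no smoothness and supplies no vector fields, so the main work is to construct them from it.
* We show that Lie brackets are really needed. The last problem in Table 1 has the same Hessian structure as a problem that costs 4 words.
* We show that $W$ is computable for rational maps with rational coefficients.

An exact algorithm whose messages are continuously differentiable functions can have each message rounded to $b+O(1)$ bits on a small cube. So $W$ is also a lower bound in the real-number model of [1, 13].

All our results fix the problem and let $b$ grow. They count the total volume sent, do not charge for arithmetic, and make no prediction at a fixed precision such as 64 bits.

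Section 2 presents the algorithm. Section 3 proves an algebraic lower bound, and Section 4 transfers it to all algorithms. Section 5 derives Table 1, Section 6 discusses related work, and Section 7 lists open problems. Throughout, $(x^v;q)$ denotes the point obtained from $q$ by replacing its $v$-th part with $x^v$.

## 2. Weighted Refinement

The algorithm maintains a public point $q$ near the input, and improves it at different speeds in different directions. At the end, processor $v$ uses $q$ in place of the data it does not own.

Fix a split frame, admissible weights, a compact set of inputs in the domain of the frame, and $\delta\in(0,1)$. Replace each $w_i$ by $\delta+(1-\delta)w_i$. The new weights are admissible and positive, and their sum has grown by at most $N\delta$. Constants in this section depend on these choices, but not on $b$ or on the input.

### 2.1. Coordinates that each processor can evaluate

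The weight of a product $Z_{i_1}\cdots Z_{i_l}$, with $l\ge0$, is $w_{i_1}+\dots+w_{i_l}$. A smooth function has *order at least $\omega$* at $q$ if every product of weight less than $\omega$, applied to the function, vanishes at $q$.

By (A1), exchanging two adjacent factors changes a product by a combination of shorter products of no greater weight. Induction on length gives the following *reordering rule*: for any ordering of the fields, each product is a combination, with smooth coefficients, of ordered products of no greater weight.

Given fields $Z_{j_1},\dots,Z_{j_l}$, let $\Phi_q(s)$ be the point reached from $q$ by following $Z_{j_1}$ for time $s_1$, then $Z_{j_2}$ for time $s_2$, and so on. Then

$$\partial_s^\alpha(g\circ\Phi_q)(0)=Z_{j_1}^{\alpha_1}\cdots Z_{j_l}^{\alpha_l}g\,(q).\tag{2.1}$$

Apply this construction to the fields of processor $v$. For $x$ near $q$, the point $(x^v;q)$ is reached with a unique small vector of times. Let $z_i(x;q)$ be the time spent on $Z_i$. These $N$ functions are smooth in $(x,q)$, and they are coordinates near $q$, with $Z_jz_i=\delta_{ij}$ at $q$. The owner of $Z_i$ can evaluate $z_i(x;q)$ from $q$ and its own data. We give the variable $z_i$ weight $w_i$.

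**Lemma 2.**

1. *In the coordinates $z=z(x;q)$, every Taylor monomial of $f^v(x)-f^v(x^v;q)$ has weighted degree at least $1$.*
2. *Put $z'=z(x';q)$ and define $G_i$ by $G_i(z,z')=z_i(x;x')$. Every Taylor monomial of $G_i$ has weighted degree at least $w_i$.*

*Proof.* Order the fields so that those of processor $v$ stand on the left, in the order used to define its coordinates. Suppose $v$ owns $Z_i$. An ordered product containing another processor's field annihilates $z_i(\cdot\,;q)$. By (2.1), the only remaining ordered product that does not give zero at $q$ is $Z_i$ itself. So $z_i(\cdot\,;q)$ has order at least $w_i$ at $q$.

Next let $g(x)=f^v(x)-f^v(x^v;q)$, and take an ordered product of weight less than 1. If it contains another processor's field, its rightmost factor annihilates $g$ by (A2). Otherwise it differentiates $g$ within the set of points $(x^v;q)$, where $g=0$. So $g$ has order at least 1.

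Now let $Z_j$ act on $x$, and let a second copy $Z_j'$ act on $x'$. We claim that every product of these fields of weight less than $w_i$, applied to $z_i(x;x')$, vanishes on the diagonal $x=x'$. We use induction on the number of primed factors. The case of none was proved above. Otherwise, since the two copies commute, the product has the form $Z_j'\Pi$. By induction, $\Pi z_i$ and $Z_j\Pi z_i$ vanish on the diagonal. The field $Z_j+Z_j'$ is tangent to the diagonal, so $Z_j'\Pi z_i$ vanishes there too.

It remains to pass from order to weighted degree. Form $\Phi_q$ with all $N$ fields. By (2.1), a function of order at least $\omega$ has only monomials of weighted degree at least $\omega$ in $s$. In particular $z(\Phi_q(s);q)=s+H(s)$, where $H$ has no constant or linear terms, and $H_i$ has only terms of weighted degree at least $w_i$. The Taylor series of the inverse map is the limit of the iteration $s\leftarrow z-H(s)$. So its $i$-th component also has only terms of weighted degree at least $w_i$. Substitution proves part 1, and the same argument with $\Phi_q\times\Phi_q$ proves part 2. ∎

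We have $G_i(z,0)=z_i$ and $G_i(z,z)=0$, so the linear part of $G_i$ is $z_i-z_i'$. By Taylor's theorem there is a $\kappa>0$, depending only on the weights, such that

$$G_i(z,z')=z_i-z_i'+E_i(z,z')+O(\rho^{\,w_i+\kappa})\qquad\text{when all } z_j,z_j'=O(\rho^{w_j}).\tag{2.2}$$

Here $E_i$ collects the nonlinear monomials of weighted degree exactly $w_i$. It involves only variables of weight less than $w_i$. Among the unprimed variables, it involves only those known to the owner of $Z_i$.

### 2.2. The algorithm and its performance model

Number the fields by increasing weight. The algorithm maintains the invariant

$$|z_i(x;q)|\le\rho^{w_i}\quad\text{for all } i.\tag{2.3}$$

1. Set $\rho=2^{-\delta b}$. Each processor broadcasts its data to $\delta b+O(1)$ bits per entry, which gives a point $q$ satisfying (2.3).
2. While $\rho>\varepsilon/C$, where $C$ is a sufficiently large constant:
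   * Set $\rho'=\max(\rho^{1+\kappa/2},\varepsilon/C)$.
   * For $i=1,\dots,N$, the owner of $Z_i$ rounds $z_i+E_i(z,z')$ to the nearest multiple of $(\rho')^{w_i}$ and broadcasts the result as $z_i'$.
   * Replace $q$ by the point with coordinates $z'$, and replace $\rho$ by $\rho'$.
3. Processor $v$ outputs $f^v(x^v;q)$.

Each broadcast uses only its sender's data and values $z_j'$ already sent. Induction on $i$ gives $z_i'=O(\rho^{w_i})$, so the broadcast takes $w_i\log_2(\rho/\rho')+O(1)$ bits.

By (2.2), the new coordinates of $x$ satisfy

$$|G_i(z,z')|\le\tfrac12(\rho')^{w_i}+O(\rho^{w_i+\kappa}).$$

For large $b$ this is at most $(\rho')^{w_i}$, because $(\rho')^{w_i}\ge\rho^{w_i+\kappa/2}$. So (2.3) is maintained. By Lemma 2(1), the final error is $O(\varepsilon/C)$, which is at most $\varepsilon$.

The loop runs $O(1+\kappa^{-1}\log(1/\delta))$ times, and the logarithms in the bit counts telescope. Step 1 and the change of weights each add at most $N\delta b+O(1)$ bits. After renaming $\delta$, we have proved the following.

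**Proposition 3.** *Given a split frame with admissible weights $w$, a compact subset of its domain, and $\delta>0$, a deterministic algorithm succeeds on that set with $(\sum_iw_i+\delta)b+O(1)$ bits and $O(1)$ messages.*

## 3. Lower Bounds for Formal Charts

The inputs that produce a given transcript form a product set, on which each $f^v$ nearly depends on $x^v$ alone. An algorithm that sends few bits must have large product sets of this kind. In this section we study an algebraic version of them, with a formal variable in place of $\varepsilon$.

### 3.1. A canonical frame

Let $K$ be the fraction field of the ring of real-analytic functions on $\Omega$, and let $k$ be its algebraic closure. The derivations $\partial_1,\dots,\partial_N$ extend uniquely to $k$ and commute. We identify $\xi\in k^N$ with the derivation $\sum_i\xi_i\partial_i$. Split frames and admissible weights then make sense over $k$. Let $W_*$ be the infimum of $\sum_iw_i$ over $k$.

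**Lemma 4.** *$W_*$ is rational, and it is attained by a frame of real-analytic vector fields on $\Omega$ whose determinant $\Delta$ is not identically zero.*

*Proof.* The admissible weights of a frame form a nonempty compact rational polytope, and only finitely many polytopes can occur. So $W_*$ is attained and rational. Among the minimizers, choose one with the least $\sum_iw_i^2$.

Let $F_s^v$ be the $k$-span of the fields of processor $v$ with weight at most $s$, and let $F_s=\bigoplus_vF_s^v$. Admissibility says exactly that

$$[F_s,F_{s'}]\subset F_{s+s'},\qquad F_s^uf^v=0\quad(u\ne v,\ s<1).\tag{3.1}$$

It therefore holds for every split basis adapted to these subspaces.

Any two flags in a vector space have a common adapted basis. So any two of our chosen minimizers can be written as admissible weights $w,w'$ on the same frame. Their average is admissible, and strict convexity forces $w=w'$. Hence the subspaces $F_s^v$ are unique.

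Automorphisms of $k$ over $K$ commute with the $\partial_i$ and fix $f$. By uniqueness they preserve each $F_s^v$, and by Galois descent these subspaces have bases over $K$. Choose an adapted frame over $K$ and clear denominators. ∎

### 3.2. Charts, costs and spans

Fix an integer $r\ge2$. A *level* is a positive multiple $a$ of $r$. Put $O_a=k[t]/(t^a)$; one should think of $t^a$ as $\varepsilon$. The $\partial_i$ act on $O_a$ coefficientwise. All dimensions and codimensions are over $k$.

In the rest of this section, $x\in k^N$ is the vector of coordinate functions. A point $y$ with entries in an $O_a$-algebra is *near $x$* if $y\equiv x \pmod{t^{a/r}}$. For such a point define

$$f^v(y)=\sum_{|\alpha|<r}\frac{\partial^\alpha f^v}{\alpha!}(y-x)^\alpha.$$

Terms with $|\alpha|\ge r$ would vanish.

A *chart* of level $a$ is a tuple $\varphi=(\varphi^1,\dots,\varphi^P)$ near $x$, with $\varphi^v\in O_a[[\lambda^v]]^{n_v}$, such that each $f^v(\varphi)$ depends only on $\lambda^v$. Here $\lambda^1,\dots,\lambda^P$ are disjoint finite lists of variables. A chart has the following attributes.

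* Its *center* is $\varphi(0)$.
* Its *tangent module* $L=\bigoplus_vL^v\subset O_a^N$ is the $O_a$-module generated by the coefficients of its linear terms.
* Its *cost* is $\operatorname{codim}(L)/a$.
* Its *span* is $\Lambda=\bigoplus_v\Lambda^v\subset O_a^D$. Here $\Lambda^v$ is the $O_a$-module generated by the coefficients of $\nu(\varphi^v)$, and $\nu(y^v)$ is the vector of all monomials in $y^v$ of degree less than $r$, including $1$. The number $D$ does not depend on $a$.

The polynomial $f^v(y)-f^v(y^v;x)$ can be written as a multilinear expression $M^v(\nu(y^1),\dots,\nu(y^P))$. Since the lists of variables are disjoint, we obtain a criterion:

> **(C)** A tuple of series near $x$, with center $x$, is a chart if and only if each $M^v$ vanishes on $\Lambda^1\times\dots\times\Lambda^P$.

We will compare spans using a standard distance. Identify a submodule of $O_a^D$ with its preimage in $k[[t]]^D$. For two such modules $\Lambda_0,\Lambda_1$, the Smith normal form gives a basis $(e_i)$ of $\Lambda_0$ and integers $d_i$ such that $(t^{d_i}e_i)$ is a basis of $\Lambda_1$. For direct sums over $v$, we choose this basis blockwise. Put

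$$d(\Lambda_0,\Lambda_1)=\frac1a\Big(\sum_id_i^2\Big)^{1/2}.$$

Let $\Psi(\Lambda)$ be the squared distance from $\Lambda$ to the zero submodule of $O_a^D$. If $\Lambda\cong\bigoplus_ik[t]/(t^{m_i})$ as a submodule of $O_a^D$, then $\Psi(\Lambda)=\sum_i(m_i/a)^2$. So $0\le\Psi\le D$, and $\Psi$ is monotone under inclusion. Substituting $t=u^m$ passes to level $am$ and changes neither costs nor distances.

With $t=u^2$, the *midpoint* $\Lambda_{1/2}$ is the module of level $2a$ with basis $(u^{d_i}e_i)$. These modules are points of the Euclidean building of $GL_D$, with its usual distance and midpoints. The Bruhat–Tits inequality [10, §3.2] therefore gives

$$\Psi(\Lambda_{1/2})\le\tfrac12\Psi(\Lambda_0)+\tfrac12\Psi(\Lambda_1)-\tfrac14d(\Lambda_0,\Lambda_1)^2.\tag{3.2}$$

### 3.3. Moving and averaging charts

The first lemma says that all centers are alike.

**Lemma 5.** *Let $q\in O_a^N$ be near $x$. Then*

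$$\sigma_q(g)=\sum_\alpha\frac{\partial^\alpha g}{\alpha!}(q-x)^\alpha$$

*defines a ring automorphism of $O_a$ with $\sigma_q(t)=t$ and $\sigma_q(x)=q$. Applied to coefficients, it and its inverse take charts to charts. They preserve the cost and the value of $\Psi$ on the span.*

*Proof.* The Leibniz rule makes $\sigma_q$ a homomorphism. It fixes $t$ and is the identity modulo $t$, so it is invertible. For $y$ near $x$,

$$\sigma_q(f^v(y))=\sum_{\alpha,\beta}\frac{\partial^{\alpha+\beta}f^v}{\alpha!\,\beta!}(q-x)^\beta(\sigma_qy-q)^\alpha=f^v(\sigma_qy).$$

So charts correspond to charts. A ring automorphism fixing $t$ preserves the elementary divisors of submodules, and these determine the cost and $\Psi$. ∎

The second lemma averages two charts. A chart can be curved and very thin, so averaging its coefficients would destroy it. Instead we place the two charts at two different roots of a quadratic and let the roots collide.

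**Lemma 6.** *Let $\varphi_0,\varphi_1$ be charts of level $a$ with the same center $q$, both polynomial in $\lambda$. There is a chart of level $2a$ whose cost is at most the average of their costs, and whose span lies in the midpoint of their spans.*

*Proof.* **Varieties.** Regard $O_a^{n_v}$ as an affine space over $k$. Let $A_i^v$ be the Zariski closure of the set of values of $\varphi_i^v$ as its variables range over $O_a$. This variety is irreducible and contains $q^v$. Its dimension is at least $\dim L_i^v$, which is the rank of the differential at $0$. Moreover $\nu(A_i^v)\subset\Lambda_i^v$, and on $\prod_vA_i^v$ we have

$$f^v(y)=f^v(y^v;q)\quad\text{for all }v.\tag{3.3}$$

**A family of rings.** For $\tau\in k$ put

$$S_\tau=O_a[u]/(u^2-\tau u-t).$$

The basis $t^j,t^ju$ ($0\le j<a$) identifies each $S_\tau$ with $k^{2a}$, and multiplication is polynomial in $\tau$. At $\tau=0$ we have $t=u^2$, so $S_0=k[u]/(u^{2a})$ is the ring of level $2a$.

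For $\tau\ne0$ the quadratic has two roots in $O_a$, namely $u_0=-t/\tau+O(t^2)$ and $u_1=\tau-u_0$. Their difference is a unit. Evaluation at these roots is an isomorphism of $O_a$-algebras

$$(\pi_0,\pi_1):S_\tau\to O_a\times O_a.$$

It and its inverse are polynomial in $\tau$ and $1/\tau$.

**The limit.** Let $\mathcal A^v$ be the Zariski closure of

$$\{(\tau,y^v):\ \tau\ne0,\ \ y^v\in S_\tau^{n_v},\ \ \pi_0y^v\in A_0^v,\ \ \pi_1y^v\in A_1^v\}.$$

It is irreducible of dimension $1+\dim A_0^v+\dim A_1^v$. Because the centers agree, it contains $(\tau,q^v)$ for all $\tau$, so its fiber at $\tau=0$ is nonempty. Choose an irreducible component $A^v$ of that fiber. Its points are near $x^v$, since this is a closed condition. By Krull's principal ideal theorem,

$$\dim A^v=\dim A_0^v+\dim A_1^v.\tag{3.4}$$

The coordinate ring of each $\mathcal A^v$ is torsion-free over $k[\tau]$, hence flat. So the fiber product of the $\mathcal A^v$ over the $\tau$-line is flat, and none of its components lies in $\{\tau=0\}$. Applying $\pi_0$ and $\pi_1$ shows that (3.3) holds on this fiber product when $\tau\ne0$. It therefore also holds at $\tau=0$, and in particular on $\prod_vA^v$.

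**The span of the limit.** Let $\ell$ be an $O_a$-linear functional with $\ell(\Lambda_1^v)=0$ and $t^m\ell(\Lambda_0^v)=0$. Since $t$ divides $\pi_0(u)$, the element $u^m\ell(\nu(y^v))$ vanishes on $\mathcal A^v$ for $\tau\ne0$. Hence

$$u^m\ell(\nu(y^v))=0\quad\text{on }A^v.\tag{3.5}$$

The same conclusion holds if $\Lambda_0$ and $\Lambda_1$ exchange roles, by using $u-\tau$ in place of $u$.

Take the basis $(e_i)$ and the integers $d_i$ of Section 3.2 for the $v$-th block, and let $(e_i^*)$ be the dual basis.

* If $d_i\ge0$, apply (3.5) with $\ell=t^{a-d_i}e_i^*$ and $m=d_i$.
* If $d_i<0$, apply it with the roles exchanged, $\ell=t^ae_i^*$ and $m=-d_i$.

These functionals have coefficients in $k[[t]]$, because both modules contain all vectors divisible by $t^a$. In either case, the $e_i$-coordinate of any lift of $\nu(y^v)$ lies in $u^{d_i}k[[u]]$. Thus $\nu(A^v)\subset\Lambda_{1/2}^v$.

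**The new chart.** Choose a smooth point of each $A^v$, and let $\varphi^v$ be a formal parametrization of $A^v$ at that point. By (3.3) this gives a chart, and its span lies in $\Lambda_{1/2}$. Its tangent module contains the tangent spaces of the $A^v$. By (3.4), its cost is at most $(2aN-\dim L_0-\dim L_1)/(2a)$. ∎

### 3.4. From charts to frames

We now choose a nearly optimal chart, using $\Psi$ to break ties. By (3.2) its span is nearly unique, so the span hardly changes when the center moves within the chart. The vector fields that preserve the span are closed under brackets, and they will give the frame.

**Theorem 7.** *Every chart has cost at least $W_*$.*

*Proof.* Suppose a chart of cost $c_0$ exists. Fix $\eta\in(0,1)$ and define

$$J(\varphi)=\operatorname{cost}(\varphi)+\eta\,\Psi(\operatorname{span}\varphi).$$

Let $J_*$ be its infimum over all charts of all levels. Then $J_*\le c_0+\eta D$.

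**Step 1: a near-minimizer.** Substitute $t=u^m$ in any chart and replace $\lambda$ by $u\lambda$. The result is a polynomial chart. Its cost has grown by at most $N/(am)$, and $\Psi$ has not grown. By Lemma 5 we can also move its center to $x$. So there is a polynomial chart $\varphi$ with center $x$ and

$$J(\varphi)\le J_*+\eta^3/4.$$

Let $a$, $L$, $c$ and $\Lambda$ be its level, tangent module, cost and span. Then $c\le c_0+\eta(D+1)$.

**Step 2: the span is nearly invariant.** For $\lambda_0$ with entries in $k$, the shifted chart $\varphi(\lambda_0+\lambda)$ has span $\Lambda$ and center $q=\varphi(\lambda_0)$. By semicontinuity of rank, its cost is at most $c$ for all $\lambda_0$ in a nonempty Zariski open set.

The chart $\sigma_q\varphi$ also has center $q$. Its cost is $c$ and its span is $\sigma_q\Lambda$. Applying Lemma 6 and (3.2) to these two charts gives

$$J_*\le J(\varphi)-\tfrac\eta4\,d(\Lambda,\sigma_q\Lambda)^2.$$

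Hence $d(\Lambda,\sigma_q\Lambda)\le\eta$. With $e=\lfloor\eta a\rfloor$, it follows that $t^e\sigma_q\Lambda\subset\Lambda$.

For fixed $g\in\Lambda$, the expression

$$t^e\sigma_qg=t^e\sum_\alpha\frac{\partial^\alpha g}{\alpha!}\big(\varphi(\lambda_0)-x\big)^\alpha$$

is a polynomial in $\lambda_0$. On a Zariski dense set it takes values in the $k$-subspace $\Lambda$, so all its coefficients lie in $\Lambda$. Its linear coefficients are $t^e\xi(g)$, where $\xi$ runs over the generators of $L$, viewed as derivations. Define

$$\mathfrak g=\{\xi\in O_a^N:\ \xi(\Lambda)\subset\Lambda\}.$$

This is an $O_a$-module that is closed under brackets, and we have shown that $t^eL\subset\mathfrak g$. In particular,

$$\operatorname{codim}\mathfrak g\le(c+N\eta)a.\tag{3.6}$$

**Step 3: $\mathfrak g$ is nearly split.** Let $\mathfrak g^v$ be the projection of $\mathfrak g$ to the coordinates of processor $v$, and put $\bar{\mathfrak g}=\bigoplus_v\mathfrak g^v$. Then $\mathfrak g\subset\bar{\mathfrak g}$. We build a chart with tangent module $\bar{\mathfrak g}$.

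Let $\xi_1,\dots,\xi_l$ generate $\mathfrak g$. The formal flow

$$T(\lambda)=\exp(\lambda_1\xi_1)\cdots\exp(\lambda_l\xi_l)$$

is a ring homomorphism from $O_a$ to $O_a[[\lambda]]$. Put $\psi^v=T(\lambda^v)x^v$, with a separate list of $l$ variables for each $v$. Then $\nu(\psi^v)=T(\lambda^v)\nu(x^v)$. Since $\nu(x^v)\in\Lambda^v$, all coefficients of this series lie in $\Lambda^v$.

Modulo $t^{a/r}$, every element of $\Lambda^v$ is a multiple of $\nu(x^v)$. The nonconstant coefficients of $\nu(\psi^v)$ have entry zero in the position of the monomial $1$, so they vanish modulo $t^{a/r}$. Thus $\psi$ is near $x$. By (C), it is a chart.

The span of $\psi$ lies in $\Lambda$, so

$$\operatorname{codim}(\bar{\mathfrak g})/a=\operatorname{cost}(\psi)\ge J_*-\eta\Psi(\Lambda)\ge c-\eta.$$

Together with (3.6), this shows that $e'=\dim(\bar{\mathfrak g}/\mathfrak g)$ is at most $(N+1)\eta a$. An $O_a$-module of dimension $e'$ is annihilated by $t^{e'}$, so $t^{e'}\bar{\mathfrak g}\subset\mathfrak g$. Differentiating the chart condition for $\psi$ at $\lambda=0$ also gives

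$$\mathfrak g^uf^v=0\quad(u\ne v).\tag{3.7}$$

**Step 4: the frame.** Put $\mathfrak h=t^{2e'}\bar{\mathfrak g}$. It is a direct sum over processors, and

$$[\mathfrak h,\mathfrak h]= t^{2e'}[t^{e'}\bar{\mathfrak g},\,t^{e'}\bar{\mathfrak g}]\subset t^{2e'}\mathfrak g\subset\mathfrak h.$$

For $0\le j<a$, let $F_{j/a}\subset k^N$ consist of the coefficients of $t^j$ in those elements of $\mathfrak h$ that lie in $t^jO_a^N$. Put $F_s=k^N$ for $s\ge1$. These subspaces increase with $j$ and are direct sums over processors. Taking leading coefficients in $[\mathfrak h,\mathfrak h]\subset\mathfrak h$ and in (3.7) gives (3.1).

An adapted split basis therefore has admissible weights. Their sum is

$$\frac1a\sum_{j<a}\operatorname{codim}F_{j/a}=\frac{\operatorname{codim}\mathfrak h}{a}\le c+N\eta+2N(N+1)\eta.$$

So $W_*\le c_0+O(\eta)$, with a constant depending only on $N$ and $D$. Let $\eta\to0$. ∎

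## 4. Lower Bounds for All Algorithms

Fix a closed cube $\Gamma\subset\Omega$, an integer $r\ge2$ and a rational number $\theta$. Write $h=\varepsilon^{1/r}$, and let $|E|$ denote the volume of a set $E$. Let $T_p^v(z)$ be the Taylor polynomial of $f^v(p+z)$ of degree less than $r$.

Given a constant $C$, call $p\in\Gamma$ *$\varepsilon$-cheap* if there are polynomial maps $\chi^v:\mathbb R^{n_v}\to\mathbb R^{n_v}$ of degree less than $r$, in separate variables, with these properties:

* $\chi^v(0)=0$, and all coefficients of $\chi^v$ are at most $h$ in absolute value;
* $\prod_v|\det D\chi^v(0)|\ge\varepsilon^\theta$;
* for each $v$, all coefficients of $T_p^v(\chi^1,\dots,\chi^P)-T_p^v(\chi^v;0)$ are at most $C\varepsilon$ in absolute value.

We first show that cheap points are rare, and then that an algorithm sending few bits needs many of them.

**Lemma 8.** *If $\theta<W_*$, then for every $C$, almost every $p$ fails to be $\varepsilon$-cheap for all sufficiently small $\varepsilon$. Hence the volume of the set of $\varepsilon$-cheap points tends to $0$.*

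*Proof.* Let $\mathcal R\subset K$ be the countable $\mathbb Q$-algebra generated by the coordinate functions and all derivatives of the $f^v$. A nonzero analytic function vanishes only on a null set. So evaluation at $p$ is injective on $\mathcal R$ for almost every $p$. Fix such a $p$, and suppose it is cheap for arbitrarily small $\varepsilon$.

The conditions on $\varepsilon$ and the coefficients of $\chi$ are semialgebraic. By semialgebraic choice and Puiseux expansion [9], they have a solution for all small $\varepsilon$ whose coefficients are power series in $t=\varepsilon^{1/a}$, for some multiple $a$ of $r$. The three conditions then imply that

* $\chi\equiv0\pmod{t^{a/r}}$;
* $\det D\chi(0)$ has order at most $\theta a$ in $t$;
* $T_p^v(\chi)\equiv T_p^v(\chi^v;0)\pmod{t^a}$.

In particular, $D\chi(0)$ acts on $(\mathbb R[t]/(t^a))^N$ with a cokernel of dimension at most $\theta a$.

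This dimension bound is certified by one nonzero minor. Together with the two congruences, we have a finite system of polynomial equations and one inequation in the coefficients of $\chi$ modulo $t^a$. The system is defined over $\mathcal R$, and it has a solution in a field containing a copy of $\mathcal R$. By the Nullstellensatz it has a solution in $k$. For that solution, $x+\chi$ is a chart of cost at most $\theta$. This contradicts Theorem 7. The last assertion follows by dominated convergence. ∎

We use the Yomdin–Gromov lemma [11, 17] in the following form. A compact semialgebraic subset of a unit cube in $\mathbb R^n$ is the union of the images of at most $M$ maps $(0,1)^l\to\mathbb R^n$, with $l\le n$, all of whose partial derivatives of orders $1$ through $r$ are continuous and bounded by $1$. The number $M$ depends only on $n$, $r$, and the number and degrees of the defining polynomials.

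**Lemma 9.** *The constant $C$ can be chosen, depending only on $f$, $\Gamma$ and $r$, so that the following holds for small $\varepsilon$. Let $E=\prod_vE^v$ be a Borel product set in a subcube of $\Gamma$ of side at most $h$. Let $G\subset E$ be a Borel set with no $\varepsilon$-cheap point, on which each $f^v$ is within $\varepsilon$ of some function of $x^v$ alone. If $|G|\ge\gamma|E|$ with $\gamma>0$, then*

$$|E|\le C_\gamma\,\varepsilon^{\theta-N/r},$$

*where $C_\gamma$ does not depend on $\varepsilon$, $E$ or $G$.*

*Proof.* We may assume $|E|>0$. We first replace $E$ by a semialgebraic set.

Put $s=D+1$, and draw $s$ independent uniform points from each $E^v$. Jensen's inequality, applied to one factor at a time, shows that all $s^P$ combinations lie in $G$ with probability at least $\gamma^{s^P}$.

The $s$ vectors $\nu(x^v)$ drawn for processor $v$ are linearly dependent. So one of them is a combination of the others with coefficients in $[-1,1]$. By symmetry, with probability at least $\gamma'=\gamma^{s^P}/s^P$, all combinations lie in $G$ and the last vector in each group has this property.

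Fix the first $D$ points $x_1^v,\dots,x_D^v$ of each group so that the conditional probability of this event is at least $\gamma'$. Let $H^v$ be the set of $x^v$ in the $v$-th factor of the subcube such that

$$\nu(x^v)\in\sum_{i=1}^D[-1,1]\,\nu(x_i^v),$$

and put $H=\prod_vH^v$. All combinations of the fixed points lie in $G$, and

$$|G\cap H|\ge\gamma'|E|.\tag{4.1}$$

On the subcube, $f^v$ is within $O(\varepsilon)$ of a polynomial $\tilde f^v$ of degree less than $r$. The difference $\tilde f^v(x)-\tilde f^v(x^v;x_1)$ is multilinear in $\nu(x^1),\dots,\nu(x^P)$. It is $O(\varepsilon)$ at all combinations of the fixed points, and hence throughout $H$. So

$$f^v(x)-f^v(x^v;p)=O(\varepsilon)\quad\text{for all }x,p\in H,\tag{4.2}$$

with a constant independent of $\gamma$.

Each $H^v$ is compact and semialgebraic, with a description of bounded size. Apply the Yomdin–Gromov lemma to each. Up to a null set, $H$ is covered by $O(1)$ product maps $\phi=(\phi^1,\dots,\phi^P):(0,1)^N\to H$.

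Suppose that $p=\phi(\lambda_0)$ and $|\det D\phi(\lambda_0)|\ge\varepsilon^\theta h^{-N}$. We claim that $p$ is cheap. Let $\chi(\lambda)$ be the Taylor polynomial of $\phi(\lambda_0+h\lambda)-p$ of degree less than $r$. The first two conditions for cheapness hold.

For the third, note that when $h<1/2$, the point $\lambda_0+h\lambda$ stays in $(0,1)^N$ for $\lambda$ in some unit cube with a corner at $0$. On that cube the Taylor errors of both $\phi$ and $f$ are $O(h^r)=O(\varepsilon)$. By (4.2), the polynomial $T_p^v(\chi)-T_p^v(\chi^v;0)$ is $O(\varepsilon)$ there. Its degree is bounded, so its coefficients are $O(\varepsilon)$. We take $C$ to be this constant, and the claim follows.

So, up to a null set, $G\cap H$ is covered by the images of the sets where $|\det D\phi|<\varepsilon^{\theta-N/r}$. The area formula gives $|G\cap H|=O(\varepsilon^{\theta-N/r})$. Now apply (4.1). ∎

*Proof of Theorem 1.* We first prove part 1 with $W_*$ in place of $W$. Choose a rational $\theta<W_*$ and an integer $r\ge2$ with $\theta-2N/r>W_*-\delta$.

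Fix the random numbers of an algorithm that sends at most $B$ bits. Its transcripts partition $\Gamma$ into at most $2^B$ product sets. Intersect these with a grid of $O(h^{-N})$ subcubes of side at most $h$. In each resulting product set $E$, let $G$ be the set of successful inputs that are not cheap. By Lemma 9, either $|G|<\gamma|E|$ or $|E|\le C_\gamma\varepsilon^{\theta-N/r}$. So the successful inputs have volume at most

$$|\{\varepsilon\text{-cheap points}\}|+\gamma|\Gamma|+O\big(C_\gamma2^B\varepsilon^{\theta-2N/r}\big).$$

The first term tends to $0$ by Lemma 8. The last tends to $0$ if $B\le(W_*-\delta)b$. The bound does not depend on the random numbers, and $\gamma$ is arbitrary. This proves part 1 for $W_*$.

Lemma 4 gives $W\le W_*$. If some smooth frame had total weight below $W_*$, Proposition 3 would give an algorithm on a small cube that contradicts what we just proved. So $W=W_*$. Rationality, attainment and part 2 now follow from Lemma 4 and Proposition 3. ∎

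**Corollary 10.** *If the $f^v$ are rational functions with rational coefficients, without poles on an open box $\Omega$ with rational corners, then $W(f)$ is computable.*

*Proof.* Fix a rational cube $\Gamma\subset\Omega$. For given $r$ and $\theta$, consider this statement: for some $C$, the set of points that are $\varepsilon$-cheap for arbitrarily small $\varepsilon$ has nonempty interior. It is decidable by Tarski's theorem [9].

If it is true, Lemma 8 gives $W\le\theta$. If it is false, these semialgebraic sets are null, and the preceding proof together with Proposition 3 gives $W\ge\theta-2N/r$. So we can approximate $W$ to any accuracy. This suffices, because $W$ is the value of one of the finitely many linear programs described by (A1) and (A2). ∎

## 5. Costs of QR and Least Squares Problems

We use two tools. The first gives upper bounds. Suppose the level sets of a submersion to $\mathbb R^c$ are products of submanifolds, one for each processor, and that on each level set $f^v$ depends only on $x^v$. Give weight 0 to a split basis tangent to the level sets, and weight 1 to a split complement. These weights are admissible, so $W\le c$.

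The second gives lower bounds. Let $U$ and $V$ be subspaces of the directions of processors 1 and 2 at a point. Call $(U,V)$ a *null pair* if $Df^1(V)=0$ and $D^2f^1(U,V)=0$. Codimensions are taken within each processor's own space.

**Lemma 11.** *Given a split frame with admissible weights, let $U_s$ and $V_s$ be spanned by the fields of processors 1 and 2, respectively, with weight less than $s$. For $0<s<1$, the pair $(U_s,V_{1-s})$ is null at each point. The weights of these two processors add up to*

$$\int_0^1\big(\operatorname{codim}U_s+\operatorname{codim}V_{1-s}\big)\,ds.$$

*Proof.* Let $X$ and $Y$ be fields of processors 1 and 2 whose weights add up to less than 1. Then $Yf^1=0$ by (A2). Applying $X$ gives $D^2f^1(X,Y)+Y'f^1=0$, where $Y'$ is the component of $[X,Y]$ in the directions of processor 2. By (A1) and (A2), $Y'f^1=0$. The integral formula holds because a field of weight $w$ contributes to the integrand on an interval of length $w$. ∎

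### 5.1. Tall skinny problems

Let processor $v$ own a block row $A_v$ of rank $n$, and let $\Omega$ be a small box around such an input. The map $A_v\mapsto G_v=A_v^TA_v$ is a submersion to the symmetric matrices. The factor $R$ with positive diagonal and the matrix $G=\sum_vG_v$ determine each other smoothly.

If processor 1 needs $R$, then (A2) forces every other processor to have at least $n(n+1)/2$ fields of weight 1. If each processor needs its rows $A_vR^{-1}$ of $Q$, then it can recover $R$, and the same holds for all $P$ processors. Sending the local triangular factors attains both bounds.

For least squares, let processor $v$ also own its part $c_v$ of the right-hand side. Processor 1 needs $z=G^{-1}\sum_vA_v^Tc_v$. Put $g_v=A_v^T(A_vz-c_v)$, so that $\sum_vg_v=0$. The map $(z,g_2,\dots,g_P)$ is a submersion. Each of its level sets is given by $n$ separate equations on each processor's data. So $W\le Pn$.

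For the lower bound, the derivative of $z$ with respect to any one processor's data has rank $n$. So processors $3,\dots,P$ each contribute at least $n$, and every null pair has $\operatorname{codim}V\ge n$. There are two cases.

* If $Dz(U)=0$, then $\operatorname{codim}U\ge n$.
* Otherwise choose $X\in U$ with $\zeta=Dz(X)\ne0$. For a direction $Y$ of processor 2 with $Dz(Y)=0$, differentiating the normal equations gives $D^2z(X,Y)=-G^{-1}\,DG_2(Y)\,\zeta$. On these directions $DG_2(Y)$ ranges over all symmetric matrices. So $V$ satisfies $n$ further independent conditions.

In both cases $\operatorname{codim}U+\operatorname{codim}V\ge2n$. Lemma 11 now gives $W=Pn$.

### 5.2. A problem that costs four and a half words

Processor 1 owns $a\in\mathbb R^3$. Processor 2 owns $c\in\mathbb R^2$ and a matrix $Q=[q_1,q_2]$ with orthonormal columns, given by three local coordinates such as Givens angles. Processor 1 needs $f=Q^Ta+c$. Sending $a$ and returning $f$ takes five words.

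**Proposition 12.** *For this problem, $W=9/2$.*

*Proof.* Put $q_3=q_1\times q_2$. Let $X_i$ move $a$ in the direction $q_i$. Let $Y_i$ rotate the columns of $Q$ about $q_i$ while adjusting $c$ to keep $f$ fixed:

$$Y_iq_j=q_i\times q_j,\qquad Y_ic_j=-(q_i\times q_j)\cdot a.$$

Assign these weights:

| Fields | $X_1,X_2$ | $X_3,Y_1,Y_2$ | $Y_3,\partial_{c_1},\partial_{c_2}$ |
|---|---|---|---|
| Weight | $0$ | $1/2$ | $1$ |

Rule (A2) holds. For (A1) we need only check pairs of total weight less than 1. The $X_i$ commute. For $i,l\in\{1,2\}$, the bracket $[X_i,Y_l]$ is a multiple of $X_3$, because $q_l\times q_i$ is parallel to $q_3$ and $(q_l\times q_j)\cdot q_i=0$ for $j=1,2$. So $W\le9/2$.

For the lower bound, identify the directions of processor 2 that fix $f$ with rotation vectors $\omega\in\mathbb R^3$. For a direction $\alpha$ of processor 1,

$$D^2f(\alpha,\omega)=Q^T(\alpha\times\omega).\tag{5.1}$$

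For $\alpha\ne0$, the vectors $\omega$ that make this vanish form the plane $q_3^\perp$ if $\alpha\perp q_3$, and a line otherwise. The same holds with $\alpha$ and $\omega$ exchanged. So every null pair has

$$\operatorname{codim}U+\operatorname{codim}V=8-\dim U-\dim V\ge5,$$

with one exception: $U=V=q_3^\perp$, which gives 4.

Take an optimal analytic frame, and evaluate Lemma 11 at a generic point. The exception can occur there only if $V_{1-s}=\operatorname{span}(Y_1,Y_2)$ identically. Let $\beta$ be the largest weight of the two frame fields that span this plane, and let $\beta'$ be the next weight of processor 2. The exceptional values of $s$ lie in an interval of length $\beta'-\beta$.

The plane is not closed under brackets, since $[Y_1,Y_2]$ has a nonzero $Y_3$ component. So (A1) gives $\beta'\le2\beta$. Since also $\beta'\le1$, we have $\beta'-\beta\le1/2$. Hence $W\ge5-1/2$. ∎

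For comparison, let processor 2 own $\omega\in\mathbb R^3$ and $c\in\mathbb R^2$, and let processor 1 need

$$\tilde f=(a_2\omega_3-a_3\omega_2+c_1,\ \ a_3\omega_1-a_1\omega_3+c_2).$$

On the directions of processor 2 that fix $\tilde f$, the mixed Hessian is again (5.1), with $Q=[e_1,e_2]$. So the two problems have the same null pairs, up to linear changes of coordinates. But four words suffice for $\tilde f$. Processor 1 sends $a_3$, and processor 2 returns $\omega_3$, $c_1-a_3\omega_2$ and $c_2+a_3\omega_1$. The extra half word in Proposition 12 comes from the fact that rotations do not commute.

## 6. Related work

Abelson [1] introduced the two-processor model with smooth real messages and bounded the number of messages below by the rank of the mixed Hessian. Grigoriev [16] and, recently, Blanc, Dwivedi, Hansen, Limaye and Mahajan [8] extend the Hessian method to algebraic decision problems. Demmel et al. [13] use Jacobians and bijectivity to treat TSQR. The first row of Table 1 is a bit-level version of their bound.

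Luo and Tsitsiklis [20, 21] showed that the Hessian bound can be far from tight in the exact model, for polynomial roots and for matrix inversion. The exact model is thus a different problem from ours, and $W$ is only a lower bound for it. Partitions into products of submanifolds, which are our frames with weights 0 and 1, are a central tool of mechanism design [18]. We know of no published characterization of the bit cost of general vector-valued maps.

For bit communication, Tsitsiklis and Luo [25] studied convex optimization and used the idea of sending only the new digits of each iterate. Bounds for regression and quadratic problems appear in [2, 14, 26]. Unlike ours, they are explicit in the dimension at finite precision. In particular, Ghadiri et al. [14] already show that iteration can avoid sending $n^2$ words from each processor for least squares. Our addition for that problem is the exact leading constant in the broadcast model.

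Several of our tools come from other fields.

* Weighted vector fields and the boxes they define are due to Nagel, Stein and Wainger [23]. The coordinates of Section 2.1 are a split version of the privileged coordinates of sub-Riemannian geometry [7], where $\sum_iw_i$ is called the homogeneous dimension. Such boxes also govern estimates for averaging operators [24]; see [15] for related volume inequalities.
* Selecting a unique optimizer by convexity, and deducing its invariance from uniqueness, follows Kempf [19].
* Measuring volume by dimensions of jet spaces follows Mustață [22]. Letting two points collide, as in Lemma 6, is the fusion construction of Beilinson and Drinfeld [6]. A related convexity property of log canonical thresholds is used by Xu and Zhuang [27].
* The first half of Lemma 9 is an elementary instance of the principle that dense semialgebraic relations contain large product sets [3]. Its sampling argument resembles Clarkson's [12].

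For lower bounds that restrict the number of rounds, see Arjevani and Shamir [4].

## 7. Conclusions and Open Problems

For processors sharing a broadcast channel, we have determined the leading term of the communication cost of every analytic problem at high precision, away from an exceptional set of inputs. Randomization does not lower it. An optimal scheme comes from a canonical filtration of the input directions, and a bounded number of messages brings the cost within any fixed $\delta$ words of the optimum.

Several questions remain.

First, our bounds on the number of messages and on the $O(1)$ term depend on $f$ and $\delta$. We do not know the best tradeoff between words and messages for a general problem, or the precision at which the asymptotic cost becomes relevant.

Second, we have not treated point-to-point networks. Each cut of a network gives a two-processor problem, and so a lower bound from Theorem 1. It is open when these bounds can be attained on all links at once, even on a tree. A related question is to minimize the words on the critical path instead of the total volume.

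Third, the worst-case cost on a cube that meets the exceptional set is not determined by our theorem.

Finally, the procedure in Corollary 10 is impractical. An efficient way to find the canonical frame from a program for $f$ would allow communication-optimal algorithms to be generated automatically.

## References

[1] H. Abelson, Lower bounds on information transfer in distributed computations, *J. ACM* 27 (1980).

[2] D. Alistarh and J. H. Korhonen, Towards tight communication lower bounds for distributed optimisation, *NeurIPS* 2021; arXiv:2010.08222.

[3] N. Alon, J. Pach, R. Pinchasi, R. Radoičić and M. Sharir, Crossing patterns of semi-algebraic sets, *J. Combin. Theory Ser. A* 111 (2005).

[4] Y. Arjevani and O. Shamir, Communication complexity of distributed convex learning and optimization, *NIPS* 2015; arXiv:1506.01900.

[5] G. Ballard, J. Demmel, O. Holtz and O. Schwartz, Minimizing communication in numerical linear algebra, *SIAM J. Matrix Anal. Appl.* 32 (2011).

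[6] A. Beilinson and V. Drinfeld, *Chiral Algebras*, AMS, 2004.

[7] A. Bellaïche, The tangent space in sub-Riemannian geometry, in *Sub-Riemannian Geometry*, Birkhäuser, 1996.

[8] M. Blanc, P. Dwivedi, M. R. D. Hansen, N. Limaye and M. Mahajan, Tight lower bounds for algebraic communication and applications, arXiv:2609.17082 (2026).

[9] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[10] F. Bruhat and J. Tits, Groupes réductifs sur un corps local I, *Publ. Math. IHÉS* 41 (1972).

[11] D. Burguet, A proof of Yomdin–Gromov's algebraic lemma, *Israel J. Math.* 168 (2008).

[12] K. L. Clarkson, New applications of random sampling in computational geometry, *Discrete Comput. Geom.* 2 (1987).

[13] J. Demmel, L. Grigori, M. Hoemmen and J. Langou, Communication-optimal parallel and sequential QR and LU factorizations, arXiv:0808.2664 (2008).

[14] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff and G. Ye, Improving the bit complexity of communication for distributed convex optimization, *STOC* 2024; arXiv:2403.19146.

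[15] P. T. Gressman, Geometric averaging operators and nonconcentration inequalities, *Anal. PDE* 15 (2022).

[16] D. Grigoriev, Probabilistic communication complexity over the reals, *Comput. Complexity* 17 (2008).

[17] M. Gromov, Entropy, homology and semialgebraic geometry, *Astérisque* 145–146 (1987).

[18] L. Hurwicz and S. Reiter, *Designing Economic Mechanisms*, Cambridge University Press, 2006.

[19] G. R. Kempf, Instability in invariant theory, *Ann. of Math.* 108 (1978).

[20] Z.-Q. Luo and J. N. Tsitsiklis, On the communication complexity of solving a polynomial equation, *SIAM J. Comput.* 20 (1991).

[21] Z.-Q. Luo and J. N. Tsitsiklis, On the communication complexity of distributed algebraic computation, *J. ACM* 40 (1993).

[22] M. Mustață, Singularities of pairs via jet schemes, *J. Amer. Math. Soc.* 15 (2002).

[23] A. Nagel, E. M. Stein and S. Wainger, Balls and metrics defined by vector fields I: Basic properties, *Acta Math.* 155 (1985).

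[24] T. Tao and J. Wright, $L^p$ improving bounds for averages along curves, *J. Amer. Math. Soc.* 16 (2003).

[25] J. N. Tsitsiklis and Z.-Q. Luo, Communication complexity of convex optimization, *J. Complexity* 3 (1987).

[26] S. S. Vempala, R. Wang and D. P. Woodruff, The communication complexity of optimization, *SODA* 2020; arXiv:1906.05832.

[27] C. Xu and Z. Zhuang, Uniqueness of the minimizer of the normalized volume function, *Cambridge J. Math.* 9 (2021).
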